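# A SHORT CONVERGENCE PROOF FOR PERSONALIZED LOCAL DIFFERENTIALLY PRIVATE FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized Local Differentially Private Federated Learning (PLDP-FL) combines local training, client-specific noise, and non-uniform client sampling. Chen et al. gave a non-convex convergence bound for this method. This paper proves that bound by a short argument in which one number controls the gradient, the length of a global step, and the bias of that step. The argument needs no sampling variance, squared drift term, or step size restriction. We also identify what the original $\mathcal O(\cdot)$ must hide, and show that our proof gives the bound on every range of system parameters where it is true. The original statement fails when clipping biases the gradients. For that case we give a counterexample and a correction term.

## 1. INTRODUCTION AND RELATED WORK

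In Federated Learning (FL), a server builds a shared model from updates that clients compute on their own data. Since these updates can reveal the data, each client may perturb its gradients according to its own privacy budget. Chen, Xu, Wu, Zhang, and Luo [1] studied how to sample such clients. Their main result, Theorem 2 of [1], bounds the average squared gradient norm in terms of the sampling probabilities and the budgets.

Several earlier works analyze local training under bounded second moments. Yu et al. [2] treat full participation through a virtual averaged sequence, a drift lemma, a variance decomposition, and a polarization identity, with a restricted step size. Luo et al. [3] treat the sampling rule of [1], for strongly convex losses, by adding a sampling variance to a full participation bound.

The closest result is due to Perazzone et al. [4]. Their non-convex bound for independent participation has an initial gap term, a squared drift term, and a sampling term. It has no privacy noise. Merging the noise into its gradient bound overcharges it by the number of local steps and adds a noise drift term. More recently, Xu et al. [5] treated heterogeneous privacy under unweighted aggregation, which leaves a selection bias. The proof in [1] is deferred to an online appendix that we could not consult, so our comparison of methods is with the works above.

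Our tools are classical. Viewing a pass of small steps as one gradient step with an error quadratic in the step size comes from incremental gradient methods [6, 7], and the final telescoping is that of [8]. We observe that this crude view already suffices for PLDP-FL. Our contributions are the following:

- **Short Convergence Proof:** We prove a two-term bound from one displacement estimate and one use of smoothness. Theorem 2 of [1] follows by substitution, and its drift term is not needed. No result of [1] is used.
- **Exact Scope of the Bound:** We determine the constant hidden in [1] up to a fixed factor. We also show that the effects of clipping and of the dimension cannot be ignored.

## 2. PRELIMINARIES AND MODEL

### 2.1. Overview

There are $N$ clients with losses $F_i:\mathbb R^d\to\mathbb R$, weights $p_i\ge0$, and sampling probabilities $q_i>0$, where $\sum_i p_i=\sum_i q_i=1$. The objective is $F=\sum_i p_iF_i$, and $\Delta=F(\mathbf w^0)-\inf F$ is finite.

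Algorithm 1 is the training loop of [1], with $K$ draws per round, $E$ local steps, and step size $\eta>0$. The vector $\mathbf g_i(\mathbf y)$ is a gradient at $\mathbf y$ on a fresh minibatch, clipped to norm at most $\mathcal C$. The noise vectors $\mathbf z_i^j$ are fresh, independent, centered Gaussians with $\mathbb E\|\mathbf z_i^j\|^2=\nu_i^2$.

> **Algorithm 1: PLDP-FL with client sampling [1].** For $r=0,\dots,R-1$:
>
> 1. Draw $I_1,\dots,I_K$ independently from $\mathbf q$.
> 2. Each drawn client $i$ sets $\mathbf y_i^0=\mathbf w^r$ and computes $\mathbf y_i^{j+1}=\mathbf y_i^j-\eta\,(\mathbf g_i(\mathbf y_i^j)+\mathbf z_i^j)$ for $0\le j<E$.
> 3. Set $\mathbf w^{r+1}=\mathbf w^r+\frac1K\sum_{a=1}^K\frac{p_{I_a}}{q_{I_a}}(\mathbf y_{I_a}^E-\mathbf w^r)$.

A client drawn twice may reuse its run or make a new one. Our results cover both options.

### 2.2. Problem Formulation

We measure convergence by

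$$A_T=\frac1T\sum_{r=0}^{T-1}\mathbb E\|\nabla F(\mathbf w^r)\|^2 .$$

As in [1], $\epsilon_i$ is a privacy budget, $s_i$ a data sampling rate, $S$ the sensitivity, $\delta',\delta'',\delta'''\in(0,\frac12)$ failure probabilities, and $k>0$ a fixed constant. Put

$$B_i=\frac{s_i}{\epsilon_i}\sqrt{\ln\tfrac1{\delta'}\,\ln\tfrac1{\delta''}\,\ln\tfrac1{\delta'''}}\,.$$

Theorem 2 of [1] supposes Assumption 1 below, together with

$$R<\frac{\ln^2(1/\delta''')}{q_iKk^2},\qquad q_i<\frac1K\qquad\text{for all }i. \tag{1}$$

With $\theta_i=K-1+1/q_i$, its conclusion is

$$A_R=\mathcal O(\phi_1+\phi_2+\phi_3+\Psi), \tag{2}$$

where

$$\phi_1=\frac{2\Delta}{\eta EKR},\qquad \phi_2=\eta^2L^2N(E-1)^2\sum_iG_i^2,$$

$$\phi_3=\frac{\eta LN}{K}\sum_i\theta_ip_i^2G_i^2,\qquad \Psi=\eta S^2LNE\sqrt{\frac RK}\sum_i\frac{p_i^2B_i^2}{\sqrt{q_i}}.$$

The average in [1] is indexed by the $KR$ draws. It equals $A_R$ because the global model is constant within a round. Section 4.2 also covers the reading in which training lasts $KR$ rounds. We place $s_i/\epsilon_i$ outside the radical in $B_i$, as the noise scale below dictates.

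## 3. THEORETICAL ANALYSIS

This section contains the whole proof of (2). We first record the size of the noise and then analyze one round.

### 3.1. Noise Scale

The noise level prescribed in [1] is

$$\nu_i^2=\frac{c\,S^2s_i^2\,T_i^*E\ln\frac1{\delta'}\ln\frac1{\delta''}}{\epsilon_i^2},\qquad T_i^*=KRq_i+\frac{\sqrt{KRq_i(1-q_i)}}{k}\ln\frac{1-\delta'''}{\delta'''} .$$

We take this as the definition of the algorithm's noise, and neither use nor assert its privacy guarantee. The constant $c$ is implicit in [1]. It includes a factor $d$ if the variance there is meant per coordinate.

By (1), $\sqrt{KRq_i}<\ln(1/\delta''')/k$. Each summand of $T_i^*$ is therefore at most $\sqrt{KRq_i}\,\ln(1/\delta''')/k$. With $\kappa=2c/k$, this gives

$$\nu_i^2\le\kappa\,S^2EB_i^2\sqrt{KRq_i}. \tag{3}$$

### 3.2. Convergence Analysis

**Assumption 1** ([1]). *For every client $i$ and every point $\mathbf y$:*

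1) *$\nabla F_i$ is $L$-Lipschitz;*
2) *$\mathbb E\,\mathbf g_i(\mathbf y)=\nabla F_i(\mathbf y)$;*
3) *$\mathbb E\|\mathbf g_i(\mathbf y)\|^2\le G_i^2$.*

These conditions concern the gradient that enters the update. If they are imposed only before clipping, then (2) is false (Proposition 1). The remark after Theorem 1 supplies the correction for that case.

**Theorem 1** (Two-Term Convergence Bound). *Under Assumption 1, put $H_i=G_i+\nu_i/\sqrt E$ and $M^2=\sum_ip_i^2H_i^2/q_i$. For every $\eta>0$ and every number of rounds $T$,*

$$A_T\le\frac{\Delta}{\eta ET}+\frac32\,\eta ELM^2 . \tag{4}$$

*Proof.* Condition on $\mathbf w^r=\mathbf w$, and write $\gamma=\eta E$ and $\mathbf u=\mathbf w^{r+1}-\mathbf w$. We may imagine that every client performs a run, whether drawn or not. By the Jensen and Cauchy–Schwarz inequalities,

$$\|\nabla F(\mathbf w)\|\le\sum_ip_iG_i\le\sum_ip_iH_i\le M. \tag{5}$$

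A sum of $j$ noise vectors of client $i$ has second moment $j\nu_i^2$. So the triangle inequality for the root mean square norm gives, for $j\le E$,

$$\big(\mathbb E\|\mathbf y_i^j-\mathbf w\|^2\big)^{1/2}\le\eta\,(jG_i+\sqrt j\,\nu_i)\le\gamma H_i. \tag{6}$$

The step $\mathbf u$ is an average of $K$ vectors, each distributed as $\frac{p_I}{q_I}(\mathbf y_I^E-\mathbf w)$ with $I\sim\mathbf q$. Averaging preserves the mean and does not increase the second moment. Hence (6) gives $\mathbb E\|\mathbf u\|^2\le\gamma^2M^2$ and

$$\|\mathbb E\mathbf u+\gamma\nabla F(\mathbf w)\|=\eta\,\Big\|\sum_ip_i\sum_{j<E}\mathbb E\big[\nabla F_i(\mathbf w)-\nabla F_i(\mathbf y_i^j)\big]\Big\|\le L\gamma^2\sum_ip_iH_i. \tag{7}$$

Since $F$ is $L$-smooth, (5) and (7) yield

$$\mathbb EF(\mathbf w+\mathbf u)-F(\mathbf w)\le\langle\nabla F(\mathbf w),\mathbb E\mathbf u\rangle+\frac L2\mathbb E\|\mathbf u\|^2\le-\gamma\|\nabla F(\mathbf w)\|^2+\frac32L\gamma^2M^2 .$$

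Take expectations, sum over $r<T$, and divide by $\gamma T$. ∎

**Remark.** Suppose Assumption 1 holds only before clipping. Clipping does not increase norms, so (5) and (6) remain valid. It moves a vector of norm $t$ by $(t-\mathcal C)_+\le t^2/(4\mathcal C)$. Thus (7) gains the term $\gamma\beta$, where $\beta=\sum_ip_iG_i^2/(4\mathcal C)$, and (4) gains the term $\beta\sum_ip_iG_i$.

**Corollary 1** (Theorem 2 of [1]). *Under Assumption 1 and (1),*

$$A_R\le\frac K2\,\phi_1+\frac{3EK}N\,\phi_3+\frac{3\kappa K}N\,\Psi. \tag{8}$$

*Proof.* Insert $H_i^2\le2G_i^2+2\nu_i^2/E$ and (3) into (4) to get

$$A_T\le\frac{\Delta}{\eta ET}+3\eta EL\sum_i\Big(\frac{p_i^2G_i^2}{q_i}+\kappa S^2\sqrt{KR}\,\frac{p_i^2B_i^2}{\sqrt{q_i}}\Big). \tag{9}$$

Now take $T=R$ and use $1/q_i\le\theta_i$. ∎

**Remark.** The saving comes from never squaring the bias (7). We multiply it by the gradient bound (5), and the product is at most twice our bound on the smoothness term. Independence between the draws is not used.

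The sum in (9) is exactly the objective of the sampling problem **P2** of [1], with weight $\lambda=\kappa S^2\sqrt{KR}$. The choice $\eta=R^{-3/4}$ gives the rate $\mathcal O(R^{-1/4})$ of [1] within the range (1).

## 4. SCOPE OF THE BOUND

This section shows that Corollary 1 recovers all that is true in (2). Nothing here is needed for Section 3.

### 4.1. Necessary Dependence on the Parameters

**Proposition 1** (Limits of the Bound).

1) *Fix $N>K$ and $E$. If $A_R\le\Gamma\,(\phi_1+\phi_2+\phi_3+\Psi)$ whenever Assumption 1 and (1) hold, then $\Gamma\ge\max\{K/8,\ E/(24N)\}$.*
2) *If Assumption 1 is imposed only before clipping, no finite $\Gamma$ works, even for $N=2$ and $K=E=1$.*
3) *If the noise variance is prescribed per coordinate, $\Gamma$ must depend on $d$.*

*Proof.* Take $p_i=q_i=1/N$ and exact gradients. Let $h$ be the Huber function, for which $h(0)=0$ and $\nabla h$ is the projection onto the unit ball.

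For the first two parts, let $d=1$ and $F_i(x)=h(x)+b_ix$, where $|b_i|\le1$ and $\sum_ib_i=0$. Then $F=h$, and we can take $L=1$ and $G_i=2$. Given $R$ and $\eta$, choose $\delta'''$ small enough for (1) and let all $\epsilon_i\to\infty$. Then $\Psi\to0$, and $A_R$ tends to its noiseless value by bounded convergence. So in these two parts we may omit the noise and $\Psi$.

1) Take $\mathcal C=2$, so that clipping is inactive, and $\eta<1$. A local step sends $y\in[-1,1]$ to $(1-\eta)y-\eta b_i\in[-1,1]$. Starting in this interval, we have

$$w^{r+1}=(1-\rho)w^r-\frac\rho K\sum_ab_{I_a},\qquad \rho=1-(1-\eta)^E .$$

First take $b_i=0$, $w^0=1$, and $\eta=1/(2ER)$. Then $w^r\ge1/2$ for $r\le R$, so $A_R\ge1/4$. As $R\to\infty$, $\phi_1+\phi_2+\phi_3\to2/K$. Hence $\Gamma\ge K/8$.

Next take $w^0=0$ and $b_i=\pm1$ in equal numbers, with one zero if $N$ is odd. Then $v=\frac1N\sum_ib_i^2\ge2/3$, and

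$$\mathbb E(w^{r+1})^2=(1-\rho)^2\,\mathbb E(w^r)^2+\rho^2v/K .$$

As $R\to\infty$, therefore, $A_R\to\frac{\rho v}{(2-\rho)K}\ge\frac\rho{3K}$. Here $\phi_1=0$, $\phi_2=\mathcal O(\eta^2)$, and $\phi_3\le8\eta N/K$. Since $\rho/\eta\to E$ as $\eta\to0$, we obtain $\Gamma\ge E/(24N)$.

2) Take $(b_1,b_2)=(1,-1)$, $\mathcal C=1/4$, $w^0=1/2$, and $\eta=R^{-3/4}$. On $[1/4,3/4]$ the clipped gradients are $\pm1/4$. Until it leaves this interval, $w^r$ is a symmetric random walk with steps $\pm\eta/4$. By Kolmogorov's maximal inequality, it leaves within $R$ rounds with probability at most $R\eta^2=R^{-1/2}$. Thus $A_R\ge(1-R^{-1/2})/16$, whereas $\phi_1+\phi_2+\phi_3\to0$.

3) Take $F_i=h$ on $\mathbb R^d$, $N=R=2$, $K=E=L=G_i=\mathcal C=1$, and $\mathbf w^0=0$. Fix the privacy parameters so that (1) holds and each noise coordinate has variance one. Then $A_2=\frac12\mathbb E\min\{1,\eta^2\|\mathbf z\|^2\}\to\frac12$ as $d\to\infty$. The sum in (2) is $\mathcal O(\eta)$ uniformly in $d$, and $\eta$ can be arbitrarily small. ∎

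**Remark.** Fix the noise constant $\kappa$. By part 1, (2) can hold with one constant on a family of triples $(N,K,E)$ only if $K$ and $E/N$ are bounded on that family. In that case every coefficient in (8) is bounded. Corollary 1 therefore proves (2) on every such family where (2) is true. Part 2 is an instance of the known bias of clipping [9].

### 4.2. The Optimal Constant

One may further ask how fast the constant grows outside that range. The usual bias and variance argument [2, 10] answers this question. Its extra steps are the ones that Section 3 avoids.

**Proposition 2** (Matching Upper Bound). *Under Assumption 1 and (1), for every number of rounds $T$,*

$$A_T\le\frac{2\Delta}{\eta ET}+8\phi_2+4\max\{1,E/N\}\,\phi_3+6\kappa\Psi .$$

*Proof.* Condition (1) forces $K<N$, so (9) settles the case $E=1$. Let $E\ge2$, and put $\bar G=\sum_ip_iG_i$ and $V=\sum_ip_i^2\nu_i^2/q_i$. Then $(\gamma L\bar G)^2\le4\phi_2$, and (3) gives $\eta LV\le\kappa\Psi$. If $\gamma L>1$, then $A_T\le\bar G^2\le4\phi_2$ by (5).

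Suppose $\gamma L\le1$. Condition on $\mathbf w^r=\mathbf w$ and write $\mathbf m=\mathbb E\mathbf u$. Completing the square gives

$$\langle\nabla F(\mathbf w),\mathbf m\rangle+\frac L2\|\mathbf m\|^2\le\frac1{2\gamma}\|\mathbf m+\gamma\nabla F(\mathbf w)\|^2-\frac\gamma2\|\nabla F(\mathbf w)\|^2 .$$

Apply the law of total variance, conditioning on the clients' mutually independent runs. By (6) and $q_i<1/K$,

$$\mathbb E\|\mathbf u-\mathbf m\|^2\le\frac{\gamma^2M^2}K+\gamma^2\sum_ip_i^2H_i^2\le\frac{2\gamma^2M^2}K .$$

If repeated draws use new runs, the $K$ summands of $\mathbf u$ are independent, and the term $\gamma^2M^2/K$ alone suffices. Smoothness, (7), and summation over rounds now yield

$$A_T\le\frac{2\Delta}{\gamma T}+\Big(\gamma L\sum_ip_iH_i\Big)^2+\frac{2\gamma LM^2}K .$$

Since $(\sum_ip_i\nu_i)^2\le V$ and $\gamma L\le1$, the middle term is at most $8\phi_2+2\eta LV$. The last term is at most $4(E/N)\phi_3+4\eta LV$. ∎

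**Remark.** With $T=R$ and $\kappa$ fixed, Propositions 1 and 2 show that the best constant in (2) is $\Theta(K+E/N)$. If training instead continues for $T=KR$ rounds with the same noise, the first term is $\phi_1/2$ in (9) and $\phi_1$ in Proposition 2.

## 5. CONCLUSION

The non-convex convergence bound for PLDP-FL follows from one displacement estimate and one use of smoothness. This proof gives explicit constants, removes the drift term, and applies wherever the original bound is true. Biased clipping requires one additional term.

## 6. REFERENCES

[1] Y. Chen, W. Xu, X. Wu, M. Zhang, and B. Luo, "Personalized local differentially private federated learning with adaptive client sampling," in *IEEE ICASSP*, 2024.

[2] H. Yu, S. Yang, and S. Zhu, "Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning," in *AAAI*, 2019.

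[3] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Adaptive heterogeneous client sampling for federated learning over wireless networks," arXiv:2404.13804, 2024.

[4] J. Perazzone, S. Wang, M. Ji, and K. S. Chan, "Communication-efficient device scheduling for federated learning using stochastic optimization," in *IEEE INFOCOM*, 2022, pp. 1449–1458.

[5] R. Xu, Y.-J. A. Zhang, and J. Huang, "Tackling privacy heterogeneity in differentially private federated learning," arXiv:2602.22633, 2026.

[6] M. V. Solodov, "Incremental gradient algorithms with stepsizes bounded away from zero," *Computational Optimization and Applications*, vol. 11, pp. 23–35, 1998.

[7] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM Journal on Optimization*, vol. 10, no. 3, pp. 627–642, 2000.

[8] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM Journal on Optimization*, vol. 23, no. 4, pp. 2341–2368, 2013.

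[9] B. Li, X. Jiang, M. N. Schmidt, T. S. Alstrøm, and S. U. Stich, "An improved analysis of per-sample and per-update clipping in federated learning," in *ICLR*, 2024.

[10] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.
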